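# One Mistake per Parameter: Selective Classification with Trees, Neural Networks and Other Tame Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise-competitive selective classifier may abstain, but wherever it predicts it must agree with the best hypothesis in its class. For expressive classes this can force it to abstain everywhere, even without noise. We show that the obstruction costs at most one mistake per parameter. Our results cover every *tame* class, meaning one definable in an o-minimal structure. This includes decision trees, polynomial classifiers and ReLU or sigmoid networks. The marginal distribution must have a continuous positive density with mild decay, as Gaussian mixtures do.

The main theorem arranges a tame class with $N$ parameters in $N+1$ nested layers, so that each hypothesis has asymptotic disagreement coefficient at most $2N$ within the first layer containing it. In the realizable case we obtain a strategy that makes at most $N$ mistakes on any sequence. For every fixed target, its expected rejection rate is $O(N^2\log(2N)/m)$ as the sample size $m$ grows. For some classes, fewer than $N$ mistakes do not permit the rate $O(1/m)$. In the agnostic case we obtain pointwise competitiveness beyond a distribution-dependent sample size, and polynomial rejection rates under a Bernstein condition, with no assumption on the disagreement coefficient.

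## 1. Introduction

How expressive can a hypothesis class be before a classifier that refuses to guess must refuse everything? Wiener and El-Yaniv (2015) showed how to learn, from noisy data, a selective classifier whose predictions all coincide with those of the best hypothesis in the class. Their strategy, LESS, predicts where all hypotheses of low training error agree. Under a Bernstein condition, they proved that the rejected mass vanishes quickly for linear classifiers under Gaussian mixtures, and for rectangles of non-negligible mass under product distributions. They asked whether such results extend to other classes, and suggested decision trees.

Taken literally, the answer is no. Suppose that the labels come from a tree with two leaves fewer than the class allows. Around almost every point there is a thin slab that contains no training example, and two more splits could relabel it. Hence no prediction is safe at any sample size. Making the class only slightly larger than necessary has destroyed all coverage.

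Such a target is degenerate, in that it belongs to a smaller family of trees. We prove that this is the only way in which fast coverage can fail. In every tame class, the targets with infinite disagreement coefficient lie in a closed tame subclass of smaller dimension. Repeating this step gives a chain

$$\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_N=\mathcal F$$

in which every hypothesis is well behaved within the first layer containing it (Theorem 7). One chain works for all *regular* marginals on a given domain, as defined in Section 2. Our strategies require unanimity only within the first layer that the data have not refuted. For regular marginals this has the following consequences.

- **Realizable classification.** A target in $\mathcal F_k$ causes at most $k$ mistakes, even on an adversarial sequence. On i.i.d. data its expected rejection rate is asymptotically at most $10k^2\ln(41k)/m$ (Theorem 9). At the price of more mistakes, no bound on the model size is needed (Corollary 10).
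- **Active learning.** Every target in every tame class can be learned to error $\varepsilon$ from $O(\log(1/\varepsilon))$ noise-free labels, with a target-dependent constant (Corollary 11).
- **Agnostic classification.** Beyond a distribution-dependent sample size, the output is pointwise competitive with high probability. Under a Bernstein condition with exponent $\beta_2$, it rejects mass $O((\log m/m)^{\beta_2/(2-\beta_2)})$ (Theorem 12).
- **Optimality.** We characterize, for each class, the least number of mistakes that permits the rate $O(1/m)$ on all targets (Theorem 14). Its maximum over tame classes with $N$ parameters is exactly $N$ (Corollary 15).

For semialgebraic classes on bounded domains, with densities bounded away from zero, we also give finite-sample bounds (Theorems 8 and 9). In that case we determine the form of the best rate when no mistake is allowed. For a non-isolated target it is $m^{-\lambda}$ up to logarithms, with $\lambda$ rational (Theorem 16).

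The guarantees of our strategies are weaker than that of LESS, which holds at every sample size. The tree example shows that some weakening is unavoidable. Our results are statistical, and we do not claim efficient algorithms.

## 2. Selective Classification and Tame Classes: Preliminary Definitions

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mu$, and let $S_m$ be an i.i.d. sample of size $m$. We write $R$ for the 0/1 risk and $\rho(f,h)=\mu\{f\ne h\}$. Their empirical versions are $\hat R$ and $\hat\rho$.

A *selective classifier* $(f,g)$ predicts $f(x)$ if $g(x)=1$ and rejects $x$ otherwise. Its *coverage* is $\Phi=\mu\{g=1\}$, and its *rejection rate* is $1-\Phi$. It is *pointwise competitive* with a risk minimizer $f^*$ if $f=f^*$ wherever $g=1$. In the realizable case $f^*$ is the target, and such a classifier is called *perfect*. When a strategy is run on a sequence, it treats each point using the preceding examples and then sees the label. A *mistake* is an incorrect prediction, so rejections are not mistakes.

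For a set $G$ of hypotheses, $DIS(G)$ is the set of points at which two of them differ, and $\Delta G=\mu(DIS(G))$. Put $B_{\mathcal H}(f,r)=\{h\in\mathcal H:\rho(f,h)\le r\}$. The *disagreement coefficient* (Hanneke, 2007) is

$$\theta_{\mathcal H}(f)=\sup_{r>0}\Delta B_{\mathcal H}(f,r)/r .$$

The *version space* $VS(\mathcal H)$ consists of the members of $\mathcal H$ consistent with $S_m$.

We use three standard bounds for a class $\mathcal H$ of VC-dimension at most $d$, where $d\ge1$. If the labels are given by a classifier $f^*$ and $m\ge8/r$, then (Blumer et al., 1989)

$$\Pr\{\exists h\in VS(\mathcal H):\rho(h,f^*)\ge r\}\le2(2m+1)^d\,2^{-mr/2}.\tag{1}$$

If moreover $f^*\in\mathcal H$ and $\theta=\theta_{\mathcal H}(f^*)$, the version space has expected radius $O(d\ln(2+\theta)/m)$ (Giné & Koltchinskii, 2006; see Hanneke, 2016). Thus

$$\mathbb E\,\Delta VS(\mathcal H)\le C\theta d\ln(2+\theta)/m.\tag{2}$$

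Finally, let $m\ge2$ and $\alpha=C(d\ln m+\ln(2/\delta))/m$, for a suitable absolute constant $C$. For any $P$, with probability at least $1-\delta$, all $h,h'\in\mathcal H$ satisfy (Dasgupta et al., 2007)

$$|\hat R(h)-\hat R(h')-R(h)+R(h')|\le\sqrt{\alpha\hat\rho(h,h')}+\alpha,\qquad\hat\rho(h,h')\le2\rho(h,h')+\alpha.\tag{3}$$

**Tame classes.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets form such a structure, and a larger one contains the graph of the exponential function (Wilkie, 1996). We use the following facts (van den Dries, 1998; van den Dries & Miller, 1996).

- First-order formulas in definable sets describe definable sets. Representatives of definable families and equivalence classes can be chosen definably.
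- A definable set is a finite disjoint union of cells. A cell of dimension $k$ is definably homeomorphic to an open subset of $\mathbb R^k$. Definable maps are piecewise $C^1$ and do not increase dimension.
- A nonempty definable set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$. The members of a definable family have boundedly many connected components.
- For each finite $q$, finitely many definable sets admit a compatible finite definable $C^q$ Whitney stratification. The frontier of each stratum is then a union of strata. If points of a stratum converge to $z$, any limit of their tangent spaces contains the tangent space of the stratum through $z$.

Let $\mathcal X\subseteq\mathbb R^D$ be nonempty, open and definable. A class $\mathcal F=\{f_w:w\in W\}$ is *tame, of dimension at most $N$*, if $W$ and $\{(w,x):f_w(x)=1\}$ are definable and $\dim W\le N$. Examples are axis-aligned trees with at most $N+1$ leaves, and feedforward networks with $N$ parameters and ReLU, threshold, sigmoid or softmax units. Tame classes have finite VC-dimension (Laskowski, 1992).

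We *normalize* each classifier by replacing its positive region with the interior, in $\mathcal X$, of its closure. This is a definable operation and changes the classifier only on a null set. Normalized classifiers that agree almost everywhere are identical. All tame classes below are normalized.

A marginal is *regular* if it has a continuous positive density $p$ on $\mathcal X$ with $p(x)\le C(1+|x|)^{-D-2}$. Finite mixtures of nondegenerate Gaussians are regular, and so is the uniform distribution on a bounded $\mathcal X$. The map $x\mapsto x/\sqrt{1+|x|^2}$ has Jacobian $(1+|x|^2)^{-(D+2)/2}$, so in proofs we may assume that $\mathcal X$ and $p$ are bounded. Limits and closures of classifiers refer to $\rho$, and they are the same for all regular marginals.

By *the algebraic case* we mean that $\mathcal F$ and $\mathcal X$ are semialgebraic, $\mathcal X$ is bounded, and $\mu$ is regular with density bounded away from zero.

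We need two further geometric results. The second is standard (Yomdin & Comte, 2004), and a short proof appears in the appendix.

**Theorem 1** (Lion & Speissegger, 2004; van den Dries, 2005). *Consider a definable family of nonempty compact subsets of a bounded set, with a parameter set of dimension at most $k$. Its Hausdorff limits that are not members of the family form a definable family whose parameter set has dimension less than $k$.*

**Lemma 2.** *Consider a definable family of subsets of a bounded set in $\mathbb R^D$, each of dimension at most $j$. There is a constant $C$ such that, for all $r\le1$, each member can be covered by $Cr^{-j}$ cubes of side $r$.*

**Lemma 3** (limits of classifiers). *Let $\{f_w:w\in W\}$ be tame, with $W$ bounded and $\dim W\le k$. There is a tame class $\mathcal L$ of dimension less than $k$, consisting of limits of the $f_w$, with the following property. Every sequence $(w_n)$ in $W$ has a subsequence along which either $f_{w_n}$ converges to a member of $\mathcal L$, or $w_n\to w\in W$ and $f_{w_n}\to f_w$.*

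*Proof.* Apply Theorem 1 to the sets

$$K_w=\bigcup_{y=\pm1}\{w\}\times\{y\}\times\overline{\{f_w=y\}} .$$

For a Hausdorff limit $K$, let $K^+\subseteq\mathbb R^D$ be its part with $y=1$, and let $f_K$ be the normalization of the classifier with positive region $K^+\cap\mathcal X$. Let $\mathcal L$ consist of the $f_K$ for which $K$ is not one of the $K_w$.

Given $(w_n)$, let $Z_n$ be the union of $\partial\mathcal X$ and the boundary of $\{f_{w_n}=1\}$. Pass to a subsequence along which $K_{w_n}\to K$ and $Z_n\to Z$. For each $r$, the set $Z$ eventually lies in the $r$-neighborhood of $Z_n$, which has volume $O(r)$ by Lemma 2. So $Z$ is null.

Each $x\in\mathcal X\setminus Z$ has a ball around it on which $f_{w_n}$ is constant for large $n$. That constant is eventually $1$ if $x\in K^+$ and eventually $-1$ otherwise. Hence $f_{w_n}\to f_K$. If $K=K_w$, then $w_n\to w$ and $f_K=f_w$. Otherwise $f_K\in\mathcal L$. ∎

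Any parameter set can be made bounded by the map used above. Lemma 3 therefore shows that the closure of a tame class is compact and tame, with the same dimension bound. **From now on, $\mathcal F$ is a closed tame class of dimension at most $N$ and VC-dimension at most $d$, and $\mu$ is regular.** In particular, risk minimizers exist. Passing to the closure matches the use of infimal hypotheses by Wiener and El-Yaniv (2015).

## 3. Layered Selective Strategies

The consistent selective strategy (CSS) of El-Yaniv and Wiener (2010) predicts where the whole version space agrees. Our first strategy applies CSS to the first surviving class in a list.

> **Strategy 1** Layered consistent strategy
>
> **Input:** $S_m$ and classes $\mathcal F_0,\mathcal F_1,\dots$
>
> 1. Let $j$ be the least index with $VS(\mathcal F_j)\ne\emptyset$.
> 2. Choose any $f\in VS(\mathcal F_j)$.
> 3. Set $g(x)=1$ exactly when $x\notin DIS(VS(\mathcal F_j))$.

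**Lemma 4** (mistake bound). *On any sequence labeled by a member of $\mathcal F_k$, Strategy 1 makes at most $k$ mistakes. Its output is perfect whenever $\mathcal F_j$ contains the target.*

*Proof.* The index $j$ never decreases and never exceeds $k$. At a mistake, every member of $VS(\mathcal F_j)$ is wrong, so $j$ increases. If $\mathcal F_j$ contains the target, then so does its version space. ∎

With noise, we discard a layer when its training error is too high. Within the chosen layer we use LESS, with the variance-sensitive threshold suggested by (3).

> **Strategy 2** Layered low-error strategy
>
> **Input:** $S_m$, $\delta$, $d$ and closed classes $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N=\mathcal F$
>
> 1. For each nonempty $\mathcal F_i$, let $\hat f_i$ minimize $\hat R$ over $\mathcal F_i$.
> 2. Let $j$ be the least index with $\hat R(\hat f_j)\le\hat R(\hat f_N)+2\sqrt\alpha$, and set $f=\hat f_j$.
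> 3. Set $G=\{h\in\mathcal F_j:\hat R(h)-\hat R(f)\le\sqrt{\alpha\hat\rho(h,f)}+\alpha\}$.
> 4. Set $g(x)=1$ exactly when $x\notin DIS(G)$.

Let $R^*=\min_{\mathcal F}R$, and let $\mathcal F_k$ be the first layer containing a risk minimizer $f^*$. By compactness, the gap $\tau=\min_{\mathcal F_{k-1}}R-R^*$ is positive. We set $\mathcal F_{-1}=\emptyset$, and $\tau=\infty$ if $\mathcal F_{k-1}$ is empty.

**Lemma 5** (pointwise competitiveness). *On the event (3), the output of Strategy 2 is pointwise competitive with every risk minimizer of $\mathcal F_j$, and these have risk at most $R^*+4\sqrt\alpha$. If $4\sqrt\alpha<\tau$, then $j=k$, so the output is pointwise competitive with $f^*$.*

*Proof.* By (3), $G$ contains every risk minimizer of $\mathcal F_j$. The deviation in (3) is at most $2\sqrt\alpha$, which is trivial if $\alpha>1$. Thus $\hat R(\hat f_k)\le\hat R(f^*)\le\hat R(\hat f_N)+2\sqrt\alpha$, and $j\le k$. Also

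$$R(\hat f_j)-R^*\le\hat R(\hat f_j)-\hat R(f^*)+2\sqrt\alpha\le4\sqrt\alpha .$$

This excludes $j<k$ when $4\sqrt\alpha<\tau$. ∎

These lemmas hold for any layers. It remains to find a short chain of layers that also gives high coverage.

## 4. The Disagreement Coefficient of a Tame Class

We first show that, outside a parameter set of smaller dimension, the decision boundary moves linearly to first order. This holds even though the boundary may have corners, cusps and many components.

**Lemma 6** (linearization). *Let $U\subseteq\mathbb R^k$ be open and definable, with $k\ge1$. Let $\{f_w:w\in U\}$ be tame, with distinct parameters giving distinct classifiers. There is a definable $E\subseteq U$ with $\dim E<k$ such that, for every $w\in U\setminus E$ and every regular $\mu$, some norm $\|\cdot\|$ on $\mathbb R^k$ satisfies*

$$\rho(f_{w+u},f_w)=\|u\|+o(|u|).\tag{4}$$

*Moreover, for every fixed $\|\cdot\|$-ball $K$ of radius $s$, with any center,*

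$$\Delta\{f_{w+ru}:u\in K\}\le2ksr+o(r)\qquad(r\to0).\tag{5}$$

*Proof.* Take a definable Whitney stratification of $\mathbb R^k\times\mathbb R^D$, smooth enough for Sard's theorem, that is compatible with $U\times\mathcal X$, $U\times\partial\mathcal X$ and $\{(w,x):f_w(x)=1\}$. Among the strata in $U\times\bar{\mathcal X}$, let $Z$ be the union of those of codimension at least one, and $\Sigma$ the union of those of codimension at least two. Both sets are closed in $U\times\mathbb R^D$. The label $f_w(x)$ is locally constant on $(U\times\mathcal X)\setminus Z$.

Put into $E$ the closure in $U$ of the critical values of the projections of the strata to $\mathbb R^k$. This set has dimension less than $k$. Fix $w$ outside it, and a closed ball $B$ around $w$ in $U$ that avoids it. Over $B$ every stratum projects submersively. The fibers $Z_w$ and $\Sigma_w$ therefore have dimensions at most $D-1$ and $D-2$.

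*Step 1: the boundary moves at bounded speed.* There is an $L$ such that, at every point of $Z$ over $B$, each $u\ne0$ has a lift $(u,y)$ tangent to the stratum with $|y|<L|u|$. Otherwise, by compactness, the least lifts would blow up along a convergent sequence in one stratum with convergent tangent spaces. By the Whitney condition, the limiting space projects onto $\mathbb R^k$. All nearby spaces then have uniformly bounded lifts, a contradiction.

We claim that for $w',w''\in B$,

$$f_{w'}(x)\ne f_{w''}(x)\quad\Longrightarrow\quad\operatorname{dist}(x,Z_{w'})\le L|w'-w''|.\tag{6}$$

The segment from $(w'',x)$ to $(w',x)$ meets $Z$ at some point $(w_0,x)$. We may assume $w_0\ne w'$. Let $w_t=w_0+t(w'-w_0)$. Consider the $t\in[0,1]$ for which $Z_{w_t}$ has a point within $Lt|w'-w_0|$ of $x$. They form a closed set containing $0$. If its maximum were less than $1$, we could increase it by following a curve in the stratum over the segment, with initial velocity the lift above. This proves (6).

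*Step 2: first-order expansion.* Near a point $(w,z)\in Z\setminus\Sigma$, the set $Z$ is a single hypersurface stratum. If $z\in\partial\mathcal X$, this stratum lies in $U\times\partial\mathcal X$, and there is no disagreement near $z$.

If $z\in\mathcal X$, then after rotating coordinates the stratum is a $C^1$ graph $x_D=\xi(w',x')$, with a constant label on each side. If the two labels are equal, normalization again leaves no disagreement near $z$. Let $\Gamma_w$ be the set of $z$ at which they differ. On $\Gamma_w$ define the normal velocity

$$a(z)=\nabla_w\xi\big/\sqrt{1+|\nabla_{x'}\xi|^2}.$$

It is determined up to sign, and $|a|\le L$. Let $\nu$ be surface measure on $\Gamma_w$ weighted by $p$. It is finite by Lemma 2. Set $\|u\|=\int|a\cdot u|\,d\nu$. We show that this seminorm satisfies (4), and that for compact $K$,

$$\Delta\{f_{w+ru}:u\in K\}\le r\int\max_{u,u'\in K}a\cdot(u-u')\,d\nu+o(r).\tag{7}$$

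By (6), all the disagreement in question lies within $O(r)$ of $Z_w$, where $r=|u|$ in the case of (4). Fix $\varepsilon>0$ and cover $\Sigma_w$ by $O(\varepsilon^{2-D})$ open cubes of side $\varepsilon$. No cubes are needed if $D=1$. Apply Lemma 2 to the rescaled pieces of $Z_w$ around these cubes, which belong to one definable family. For small $r$, each cube carries disagreement mass $O(r\varepsilon^{D-1})$ and $\nu$-mass $O(\varepsilon^{D-1})$. Together the cubes contribute $O(\varepsilon r)$ to either side of (4) and (7).

The rest of $Z_w$ is compact, and is covered by finitely many of the neighborhoods described above. In a neighborhood of a point of $\Gamma_w$, fix $x'$. On the corresponding vertical line, $f_{w+u}$ and $f_w$ differ on an interval of length $|\nabla_w\xi\cdot u|+o(|u|)$. The disagreement set in (7) lies in an interval of length $r\max_{u,u'\in K}\nabla_w\xi\cdot(u-u')+o(r)$. Both estimates are locally uniform in $x'$. Integrate against the continuous density using a partition of unity, and then let $\varepsilon\to0$. This gives (4) and (7).

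*Step 3: nondegeneracy.* Call $w$ degenerate if some $u\ne0$ has $a(z)\cdot u=0$ for all $z\in\Gamma_w$. This condition says that $(u,0)$ is tangent to $Z$ at those points, so it is definable and does not involve $\mu$.

Suppose that the degenerate parameters have nonempty interior. Definable choice gives a nonvanishing $C^1$ field of such vectors $u$ on an open set. Along an integral curve $w(t)$, (4) yields $\rho(f_{w(t+h)},f_{w(t)})=o(h)$ for every $t$. So $\rho(f_{w(t)},f_{w(0)})$ has derivative zero everywhere and vanishes identically. This contradicts injectivity.

The degenerate parameters thus have dimension less than $k$, and we add them to $E$. For the remaining $w$, continuity of $|a\cdot u|$ and positivity of $p$ make $\|\cdot\|$ a norm.

*Step 4: the constant.* By Auerbach's lemma there is a basis $e_1,\dots,e_k$ with $\|e_i\|=1$ in which every vector of norm at most $1$ has coordinates in $[-1,1]$. For a ball of radius $s$, the integrand in (7) is therefore at most $2s\sum_i|a\cdot e_i|$. This has integral $2ks$, which proves (5). ∎

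Lemma 6 compares classifiers with nearby parameters. Distant parameters can also give nearby classifiers, as the thin slabs of the introduction do. Lemma 3 confines this phenomenon to a set of smaller dimension, and we arrive at our main result.

**Theorem 7** (layering). *There are closed tame classes $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N=\mathcal F$, with $\mathcal F_k$ of dimension at most $k$, such that for every regular $\mu$, every $k\ge1$ and every $f\in\mathcal F_k\setminus\mathcal F_{k-1}$:*

*(i) $\displaystyle\limsup_{r\to0}\Delta B_{\mathcal F_k}(f,r)/r\le2k$.*

*(ii) For all small $r$, the ball $B_{\mathcal F_k}(f,r)$ is covered by at most $(41k)^k$ sets $G$ with $\Delta G\le r/4$.*

*The class $\mathcal F_0$ is finite. Given finitely many tame subclasses of $\mathcal F$, we can also arrange that each of them of dimension at most $n\le N$ lies in $\mathcal F_n$.*

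*Proof.* By definable choice, parametrize $\mathcal F$ injectively by a bounded definable set $W_N$ of dimension at most $N$. Suppose that $W_k$ has been constructed, that $\dim W_k\le k$ with $k\ge1$, and that its class $\mathcal F_k$ is closed. Decompose $W_k$ into cells, and identify each $k$-dimensional cell with an open subset of $\mathbb R^k$. Let $T$ be the union of the following sets:

- the cells of dimension less than $k$, and the frontiers of all cells;
- the exceptional sets of Lemma 6 in the $k$-dimensional cells;
- the parameters in $W_k$ of members of the class $\mathcal L$ given by Lemma 3 for $W_k$;
- the parameters of the prescribed subclasses of dimension less than $k$.

By injectivity, the last two sets are definable images of sets of dimension less than $k$. Thus $W_{k-1}=W_k\cap\bar T$ has dimension less than $k$. Let $\mathcal F_{k-1}$ be its class.

Take $w\in W_k\setminus W_{k-1}$. For sequences in $W_k$ we have

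$$f_{w_n}\to f_w\quad\Longrightarrow\quad w_n\to w.\tag{8}$$

Indeed, apply Lemma 3 to any subsequence. The first alternative is impossible because $f_w\notin\mathcal L$. In the second, injectivity forces the limiting parameter to be $w$.

Since $w\notin\bar T$, (8) shows that $f_w$ is not a limit of members of $\mathcal F_{k-1}$. So $\mathcal F_{k-1}$ is closed, and the construction can continue.

The point $w$ lies in a $k$-dimensional cell and in the closure of no other cell. By (8) and (4), for every $\varepsilon>0$ and all small $r$,

$$B_{\mathcal F_k}(f_w,r)\subseteq\{f_{w+ru}:\|u\|\le1+\varepsilon\}.$$

Now (5) gives (i). For (ii), cover the ball $\|u\|\le2$ by at most $(1+40k)^k$ balls of radius $1/(10k)$. By (5), each yields a set of disagreement mass at most $r/5+o(r)$. ∎

We call the least $k$ with $f\in\mathcal F_k$ the *level* of $f$. The last assertion of the theorem handles overparametrization. If we prescribe all subarchitectures of a network, then a target computed by a subnetwork with $n$ parameters has level at most $n$, however large $N$ is.

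In the algebraic case the bound holds at all radii, with a polynomial dependence on the distance to the previous layer. This distance plays the role of the minimum mass in the rectangle bound of Wiener, Hanneke, and El-Yaniv (2015). The proof is in the appendix.

**Theorem 8.** *In the algebraic case there is a constant $C$, depending on the chain and on $\mu$, such that the following holds for all $\gamma\in(0,1]$. If $f\in\mathcal F_k$ is at distance at least $\gamma$ from every member of $\mathcal F_{k-1}$, then $\theta_{\mathcal F_k}(f)\le C\gamma^{-C}$.*

## 5. Coverage Bounds

We now run both strategies on the chain of Theorem 7, starting with the realizable case.

**Theorem 9.** *Let the target $f^*\in\mathcal F$ have level $k$.*

*(i) Strategy 1 makes at most $k\le N$ mistakes on every sequence labeled by $f^*$.*

*(ii) On i.i.d. data, the probability that its output is not perfect decays exponentially in $m$, and*

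$$\limsup_{m\to\infty}\;m\,\mathbb E[1-\Phi]\le10k^2\ln(41k).$$

*The right side is read as $0$ when $k=0$.*

*(iii) In the algebraic case, with $\gamma$ as in Theorem 8, $\mathbb E[1-\Phi]\le C'\gamma^{-C'}/m$ for all $m$. The constant $C'$ does not depend on $f^*$.*

*Proof.* Part (i) is Lemma 4. Since $\mathcal F_{k-1}$ is closed, $f^*$ is at positive distance from it. By (1), the strategy uses $\mathcal F_k$ except with exponentially small probability. Its output is then perfect, with rejection rate $\Delta VS(\mathcal F_k)$. If $k=0$, this version space equals $\{f^*\}$ except with exponentially small probability.

Let $k\ge1$. Choose $r_0$ so that, for $r\le r_0$, Theorem 7(ii) applies and $\Delta B_{\mathcal F_k}(f^*,r)\le3kr$. Let $\varrho$ be the supremum of $\rho(h,f^*)$ over $VS(\mathcal F_k)$. By (1), the event $\varrho>r_0/2$ has exponentially small probability.

Suppose that one of the sets covering $B_{\mathcal F_k}(f^*,r)$ has a member at distance more than $r/2$ from $f^*$. Then all its members err on a common region of mass at least $r/4$. Consequently,

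$$\Pr\{r/2<\varrho\le r\}\le(41k)^ke^{-mr/4}\qquad(r\le r_0).$$

Summing over $r=2^it/m$ with $i\ge1$ gives, for $t\ge2$,

$$\Pr\{t/m<\varrho\le r_0/2\}\le2(41k)^ke^{-t/2}.$$

Integrating this tail yields

$$m\,\mathbb E[1-\Phi]\le3k\bigl(2k\ln(41k)+4\bigr)+o(1),$$

which proves (ii). Part (iii) follows from (1), (2) and Theorem 8. ∎

The learner does not need a bound on the size of the model. The next corollary applies, for example, to all decision trees or all ReLU networks on $\mathcal X$, which are classes of infinite VC-dimension.

**Corollary 10** (unbounded size). *Let $\mathcal F^1,\mathcal F^2,\dots$ be tame classes, with $\mathcal F^n$ of dimension at most $n$. A single strategy has the following guarantee for every $n$ and every target in $\mathcal F^n$. It makes fewer than $n(n+3)/2$ mistakes on any sequence labeled by the target, and $\limsup_m m\,\mathbb E[1-\Phi]\le10n^2\ln(41n)$ under every regular marginal.*

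*Proof.* Concatenate the chains of the closures of $\mathcal F^1,\mathcal F^2,\dots$ and run Strategy 1. The first $n$ chains have $n(n+3)/2$ members, so Lemma 4 gives the mistake bound. The classes preceding the first one that contains the target are closed, and there are finitely many. By (1), they are all eliminated except with exponentially small probability. The proof of Theorem 9 then applies. ∎

**Corollary 11** (active learning). *There is an active learner for $\mathcal F$ such that, for every target $f^*\in\mathcal F$, regular $\mu$ and $\delta>0$, it reaches error $\varepsilon$ with probability $1-\delta$ after $O(\log(1/\varepsilon))$ noise-free labels. The implied constant may depend on $\mathcal F$, $f^*$, $\mu$ and $\delta$.*

*Proof.* Run CAL (Cohn et al., 1994) on the current layer, requesting the labels of points in the disagreement set of its version space. Also request every label whose index is a power of two. When no member of the layer fits the requested labels, restart from the beginning of the stream with the next layer.

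Let $k$ be the level of $f^*$. By (1), the additional labels almost surely eliminate the layers before $\mathcal F_k$ after finitely many requests. On $\mathcal F_k$, CAL recovers the full version space. Its expected number of requests among $m$ points is the sum of the expected disagreement masses, which is $O(\log m)$ by the proof of Theorem 9. By (1), taking $m$ polynomial in $1/\varepsilon$ gives error $\varepsilon$. Markov's inequality completes the proof. ∎

We now return to noisy labels. Let $f^*$, $k$ and $\tau$ be as in Lemma 5. The $(\beta_1,\beta_2)$-*Bernstein condition* on a class, with $\beta_1\ge1$ and $0<\beta_2\le1$, requires that

$$\rho(h,f^*)\le\beta_1(R(h)-R^*)^{\beta_2}$$

for all its members $h$. We need it only on $\mathcal F_k$.

**Theorem 12.** *Let $P$ have a regular marginal, and fix $\delta\in(0,1)$. For every sufficiently large $m$, the following statements about Strategy 2 hold with probability at least $1-\delta$.*

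*(i) Its output is pointwise competitive with $f^*$.*

*(ii) If $f^*$ is the only risk minimizer in $\mathcal F_k$, then $1-\Phi\le\varepsilon_m$ for a deterministic sequence $\varepsilon_m\to0$.*

*(iii) If the $(\beta_1,\beta_2)$-Bernstein condition holds on $\mathcal F_k$, then*

$$\Phi\ge1-432\,k\left(\beta_1^2\alpha^{\beta_2}\right)^{1/(2-\beta_2)} .$$

*Proof.* Work on the event (3), with $m$ so large that $\alpha\le1$ and $4\sqrt\alpha<\tau$. Lemma 5 gives (i) and $j=k$.

Let $r=\sup_{h\in G}\rho(h,f^*)$. Two members of $G$ have empirical distance at most $4r+\alpha$, so their deviation bound in (3) is at most $s=2\sqrt{\alpha r}+2\alpha$. For $h\in G$ we have $R(h)-R(f)\le2s$, and also $R(f)-R^*\le s$. Therefore

$$R(h)-R^*\le6\sqrt{\alpha r}+6\alpha\qquad(h\in G).$$

If the minimizer is unique, compactness now bounds $r$ by a deterministic sequence tending to zero. For large $m$, Theorem 7 gives $1-\Phi\le\Delta B_{\mathcal F_k}(f^*,r)\le3kr$. This proves (ii).

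Under the Bernstein condition, either $r\le\alpha$ or $r\le\beta_1(12\sqrt{\alpha r})^{\beta_2}$. In both cases $r\le144(\beta_1^2\alpha^{\beta_2})^{1/(2-\beta_2)}$, and (iii) follows. ∎

For piecewise polynomial problems, uniqueness already implies a Bernstein condition.

**Corollary 13.** *Let $\mathcal F$ be the closure of a class of trees of bounded size, or of ReLU networks of fixed architecture, on $(0,1)^D$. Let the density be a positive polynomial, and let $\mathbb E[Y\mid x]$ be polynomial on each of finitely many polyhedral pieces. If the risk minimizer is unique, Theorem 12(iii) applies with some $\beta_1$ and some $\beta_2>0$.*

*Proof.* Up to null sets, each tree or network $f_w$ is a Boolean combination of boundedly many halfspaces with coefficients semialgebraic in $w$. Their limit $f^*$ is also polyhedral. The integral of a polynomial over a polytope is semialgebraic in its defining coefficients, as one sees by triangulating each of the finitely many combinatorial types. Hence

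$$\omega(r)=\inf\{R(f_w)-R^*:\rho(f_w,f^*)>r\}$$

is semialgebraic, where an empty infimum is taken to be $1$. It is nondecreasing, and positive for $r>0$ by uniqueness and compactness. Thus $\omega(r)\ge cr^\kappa$ on $(0,1]$ for some $c>0$ and $\kappa\ge1$. This is a Bernstein condition, and it extends to the closure by continuity. ∎

## 6. How Many Mistakes Are Necessary?

This section concerns the realizable case with a fixed regular $\mu$. Strategies may be randomized and may know $\mu$.

Let $\Delta^*G$ be the supremum of $\Delta G_0$ over countable $G_0\subseteq G$. Fix $\lambda\in(0,1]$. For a closed class $\mathcal H$, let $\mathcal H'$ be the closure of the set of $f\in\mathcal H$ for which $\Delta^*B_{\mathcal H}(f,r)$ is not $O(r^\lambda)$. This operation preserves inclusions. Put $\mathcal F^{(0)}=\mathcal F$ and $\mathcal F^{(j+1)}=(\mathcal F^{(j)})'$, and define

$$\operatorname{rank}_\lambda(\mathcal F)=\sup\{j:\mathcal F^{(j)}\ne\emptyset\}.$$

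**Theorem 14.** *(i) Suppose that a strategy has expected rejection rate $O(m^{-\lambda})$ for each target. Then, for some target, it makes at least $\operatorname{rank}_\lambda(\mathcal F)$ mistakes on an i.i.d. sequence with positive probability.*

*(ii) Some strategy has expected rejection rate $O(1/m)$ for each target, and almost surely makes at most $\operatorname{rank}_1(\mathcal F)$ mistakes.*

*Proof.* Theorem 7 gives $\mathcal F^{(j)}\subseteq\mathcal F_{N-j}$ for $j\le N+1$. So the rank $J$ is at most $N$.

(i) We show by induction on $j\le J$ that some $f\in\mathcal F^{(J-j)}$ causes at least $j$ mistakes within some finite time $m_0\ge1$, with some probability $q>0$. The case $j=0$ is trivial.

Suppose that $j<J$, and put $\mathcal H=\mathcal F^{(J-j-1)}$. Moving $f$ by a distance of at most $q/(2m_0)$ reduces the probability by at most $q/2$. After renaming $f$ and $q$, we may therefore assume that $\Delta^*B_{\mathcal H}(f,r)/r^\lambda$ is unbounded as $r\to0$.

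At time $m=\lfloor q/(4r)\rfloor$, the expected rejection rate for $f$ is $O(r^\lambda)$. We can thus choose $r$ with $m\ge m_0$, and a countable $G\subseteq B_{\mathcal H}(f,r)$ such that $\Delta G$ exceeds $4/q$ times this rate.

Condition on $x_{m+1}\in DIS(G)$, and let $h$ be the first member of $G$ that differs from $f$ at $x_{m+1}$. The point $x_{m+1}$ is rejected with probability at most $q/4$. The classifiers $h$ and $f$ differ on one of the first $m$ points with probability at most $mr\le q/4$. So, with probability at least $q/2$, neither event occurs and $j$ mistakes have already been made.

Since $G$ is countable, this happens with positive probability for one fixed $h$. On that event the runs for $f$ and $h$ make the same $j$ mistakes and the same prediction at $x_{m+1}$. The prediction is wrong for one of them. Both belong to $\mathcal H$, which completes the induction.

(ii) Run Strategy 1 on countable dense subsets of $\mathcal F^{(J)},\dots,\mathcal F^{(0)}$, in this order. Let $f^*\in\mathcal F^{(j)}\setminus\mathcal F^{(j+1)}$. The dense subset of $\mathcal F^{(j)}$ contains a sequence converging to $f^*$ almost everywhere. Almost surely its version space is never empty, so there are at most $J-j$ mistakes. By (1), the earlier classes are eliminated except with exponentially small probability. The dense subset together with $f^*$ has finite disagreement coefficient at $f^*$, so (2) gives the rate. ∎

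**Corollary 15.** *For every $N\ge1$ and $\lambda\in(0,1]$ there is a semialgebraic class of dimension $N$, with a uniform marginal, on which no strategy limited to $N-1$ mistakes has expected rejection rate $O(m^{-\lambda})$ for every target.*

*Proof.* Fix an integer $b>1/\lambda$ and let $\mathcal X=(0,N)$. For $t\in[0,1/2]^N$, let $f_t$ be positive exactly on the intervals

$$(i-1+t_i,\;i-1+t_i+t_i^b),\qquad i=1,\dots,N.$$

Let $\mathcal H_j$ be the closed subclass in which at least $j$ coordinates vanish. A member $f$ of $\mathcal H_{j+1}$ has a zero coordinate that can be varied within $\mathcal H_j$. Thus $\Delta^*B_{\mathcal H_j}(f,r)\ge cr^{1/b}$ for small $r$, and $\mathcal H_{j+1}\subseteq\mathcal H_j'$. By induction $\mathcal H_j\subseteq\mathcal F^{(j)}$, so the rank is $N$. Theorem 14(i) applies. ∎

Finally, we describe what remains possible under the original requirement of perfection. The proof is in the appendix.

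**Theorem 16.** *In the algebraic case, let $f^*$ be a non-isolated member of $\mathcal F$. There is a rational $\lambda\in[0,1]$ such that:*

*(i) CSS has expected rejection rate at most $m^{-\lambda}\operatorname{polylog}(m)$ on $f^*$.*

*(ii) Every strategy that is perfect with probability at least $3/4$ on each target has expected rejection rate at least $m^{-\lambda}/\operatorname{polylog}(m)$ on $f^*$.*

*Every rational number in $[0,1]$ occurs for some class and target.*

## 7. Related Work

Perfect selective classification was studied by El-Yaniv and Wiener (2010), and its agnostic form by Wiener and El-Yaniv (2015). Wiener, Hanneke, and El-Yaniv (2015) and Gelbhart and El-Yaniv (2019) tied fast rejection rates to the disagreement coefficient. These equivalences leave the coefficient to be bounded separately for each class.

The closest earlier work is in active learning. Friedman (2009) bounded the coefficient for smoothly parametrized classes, under transversality and nondegeneracy assumptions at the target. Mahalanabis (2011) made that bound linear in the dimension. The boundary integral in Step 2 of Lemma 6 follows their approach. What is new here is that no smoothness, transversality or identifiability is assumed, and that the exceptional targets again form a class to which the argument applies. For neural networks, Zhu and Nowak (2022) bounded the coefficient under additional conditions on the class and the distribution.

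The idea of splitting a class into parts with finite disagreement coefficient is due to Balcan, Hanneke, and Vaughan (2010). They obtained target-dependent exponential rates for specific classes, including unions of intervals, linear separators and axis-aligned trees, and asked when such rates are possible. Theorem 7 supplies a splitting for every tame class under regular marginals, and Corollary 15 shows that its length is optimal. Hanneke (2012) used shatterable sets to make the fraction of requested labels vanish for every VC class, with rates that depend on a generalized coefficient.

Trading mistakes against abstentions was studied in adversarial models by Sayedi, Zadimoghaddam, and Blum (2010) and by Zhang and Chaudhuri (2016). Goel et al. (2023) treated i.i.d. data with adversarial injections. In Theorem 9 the mistake bound is adversarial and independent of the horizon, while the coverage bound is statistical.

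Rational exponents like those of Theorem 16 also occur in the theory of random polytopes (Bárány & Larman, 1988) and in singular learning theory (Watanabe, 2009). Comte, Lion, and Rolin (2000) described the volumes of subanalytic families precisely. Lemma 17 below is a cruder, elementary substitute.

## 8. Concluding Remarks

Unanimity over an expressive class can fail completely, because a simple target has many slightly more complicated neighbors. For tame classes under regular marginals, this can happen at no more than $N$ successive levels. In the realizable case, one mistake is enough to pass each level.

Several questions remain. Our rejection bounds are not uniform over targets. Can a bounded number of mistakes be combined with polylogarithmically many rejections, uniformly over a semialgebraic class? The layers are also obtained abstractly, and an explicit description for ReLU networks would be a first step toward efficient implementation. Finally, we do not claim that the factor $k^2\log k$ in Theorem 9 is optimal.

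## Appendix A. Some Proofs

*Proof of Lemma 2.* Replace a member $Z$ by its closure, and take a grid of mesh $r$. After a generic translation, no coordinate flat of the grid of dimension less than $D-j$ meets $Z$. In each cube that meets $Z$, choose a face of least dimension that meets $Z$. Its relative interior contains a whole connected component of the intersection of $Z$ with the flat spanned by the face. There are $O(r^{-j})$ relevant flats, each has boundedly many such components, and each face belongs to at most $2^D$ cubes. ∎

Volume is not a semialgebraic function of parameters, but it is within logarithmic factors of one.

**Lemma 17.** *For a semialgebraic family of sets $S\subseteq[0,1]^D$, there is a function $v(S)\in[0,1]$, semialgebraic in the parameters, such that*

$$v(S)\le\operatorname{vol}(S)\le v(S)\ln^D(e/v(S)).$$

*Proof.* For $\psi:[0,1]\to[0,1]$, put $M\psi=\sup_{s>0}s\cdot\operatorname{length}\{\psi>s\}$. This operation preserves semialgebraic dependence on parameters, because the level sets consist of boundedly many intervals. Let $\phi(t)=t\ln(e/t)$, with $\phi(0)=0$. Then

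$$M\psi\le\int_0^1\psi\le\int_0^1\min(1,M\psi/s)\,ds=\phi(M\psi).$$

Obtain $v(S)$ by applying $M$ to the indicator of $S$ in each coordinate in turn. Since $\phi$ is increasing and concave on $[0,1]$, Jensen's inequality gives $v\le\operatorname{vol}(S)\le\phi^{\circ D}(v)\le v\ln^D(e/v)$. ∎

In the algebraic case we rescale $\mathcal X$ into the unit cube and write $v(f,h)=v(\{f\ne h\})$. The measure $\mu$ is within constant factors of volume on $\mathcal X$. We also use the fact that a semialgebraic function of one variable either vanishes near $0^+$ or is asymptotic there to $ct^\lambda$, with $c\ne0$ and $\lambda$ rational.

*Proof of Theorem 8.* The case $k=0$ is immediate. For $f=f_w\in\mathcal F_k\setminus\mathcal F_{k-1}$, let $Z_f$ be the fiber $Z_w$ from the proof of Lemma 6, applied to the cell containing $w$. These sets form a semialgebraic family, and each has dimension less than $D$. For $t>0$ let

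$$\mathcal K_t=\{f\in\mathcal F_k:v(f,h)\ge t\text{ for all }h\in\mathcal F_{k-1}\}.$$

We claim that, for fixed $t$, the ratio $\operatorname{dist}(x,Z_f)/\rho(f,h)$ is bounded over $f\in\mathcal K_t$, $h\in\mathcal F_k$ and $x$ with $f(x)\ne h(x)$.

Otherwise there is a sequence along which it diverges. Then $\rho(f_n,h_n)\to0$. By compactness we may assume that $f_n$ and $h_n$ converge to some $f_w$, which lies outside $\mathcal F_{k-1}$. By (8), their parameters $w_n$ and $w_n'$ converge to $w$. By (6), the numerator is at most $L|w_n-w_n'|$.

Choose $z_1,\dots,z_k\in\Gamma_w$ with linearly independent vectors $a(z_i)$. Near one of these points, the mean value theorem shows that the boundary graphs for $w_n$ and $w_n'$ are at least $c|w_n-w_n'|$ apart over a neighborhood of fixed size. So the denominator is at least $c'|w_n-w_n'|$. This contradiction proves the claim.

Let $\omega(t,s)$ be the supremum of $\operatorname{dist}(x,Z_f)$ over the same triples with $v(f,h)\le s$, or $0$ if there are none. It is semialgebraic. By the claim and Lemma 17, it is $O(s\ln^D(e/s))$ for fixed $t$, and therefore $O(s)$. Thus

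$$\Lambda(t)=\sup_{0<s\le1}\omega(t,s)/s$$

is finite, nonincreasing and semialgebraic. Hence $\Lambda(t)\le Ct^{-C}$ on $(0,1]$.

If $f$ is at distance at least $\gamma$ from $\mathcal F_{k-1}$, Lemma 17 gives $f\in\mathcal K_t$ with $t=c\gamma^2$. Then $DIS(B_{\mathcal F_k}(f,r))$ lies within $O(\Lambda(t)r)$ of $Z_f$. By Lemma 2, its mass is $O(\Lambda(t)r)$. ∎

*Proof of Theorem 16.* The function

$$\psi(r)=v\bigl(DIS\{h\in\mathcal F:v(f^*,h)\le r\}\bigr)$$

is semialgebraic and bounded. It is positive because $f^*$ is not isolated. So $\psi(r)\sim cr^\lambda$ for some rational $\lambda\ge0$. Applying Lemma 17 both to the radius and to the disagreement set shows that $\Delta B_{\mathcal F}(f^*,r)$ is within polylogarithmic factors of $r^\lambda$. We have $\Delta B_{\mathcal F}(f^*,r)\ge r$ whenever $r=\rho(f^*,h)$ for some $h\in\mathcal F$, so $\lambda\le1$.

By (1), the expected rejection rate of CSS is at most $\Delta B_{\mathcal F}(f^*,Cd\ln m/m)+1/m$. This gives (i).

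For (ii), let $x\in DIS(B_{\mathcal F}(f^*,1/(4m)))$, and choose $h$ in this ball with $h(x)\ne f^*(x)$. Run the strategy for both targets with the same points and the same internal randomness. The labeled samples coincide with probability at least $3/4$. With probability at least $1/4$, both outputs are also perfect, and then $x$ is rejected. Integrating over $x$ gives (ii).

For rational $\lambda\in(0,1]$, take the classifiers on $(0,1)$ that are positive on $(t,t+t^{1/\lambda})$, with $t\in[0,1/2]$. Under the uniform marginal, the target $t=0$ has $\Delta B=r^\lambda+r$ for small $r$. For $\lambda=0$, take a tree with two spare leaves, for which $\Delta B=1$ at every radius. ∎
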